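# Exact smooth duality outside a small set for free time problems with $C^{1,1}$ data

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a free time control problem without state constraints, with convex dynamics of class $C^{1,1}$ in the state, a compact target which is a union of balls of one radius, and a compatible $C^{1,1}$ terminal cost. We prove that, on each of its sublevel sets and off the target, the minimum cost equals a single classical subsolution of the Hamilton-Jacobi equation with $\lambda$-Lipschitz gradient, except on a set of measure $O(\lambda^{-1/3})$. No controllability is assumed, and the minimum cost may be discontinuous. Under a Petrov condition the measure is $O(\lambda^{-1})$. Both exponents are optimal, and $C^{1,1}$ subsolutions cannot be replaced by $C^2$ ones. The main tool is a version of Ilmanen's insertion lemma which preserves the Hamilton-Jacobi inequality.

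**Key words:** free time problems, duality, verification functions, minimal time function, Lusin property, Ilmanen's lemma

## 1 Introduction

Nour [17] (see also Clarke and Nour [9]) studies the free time problem

$$(P)\ \begin{cases}\text{Minimize } T+\ell(x(T)),\quad T\ge0,\\ \dot x(t)\in F(x(t))\ \text{ a.e.},\quad x(0)=x_0,\\ x(t)\in A\ \ \forall t\in[0,T],\quad x(T)\in C.\end{cases}$$

Denote its minimum by $v(x_0)$, with $v(x_0)=+\infty$ if no trajectory is admissible. Let $h(x,p):=\min\{\langle p,w\rangle:w\in F(x)\}$, and let $\Phi$ be the set of $\varphi\in C^1(\mathbb R^n)$ such that

$$1+h(x,\nabla\varphi(x))\ge0\ \ \forall x\in A,\qquad \varphi\le\ell\ \text{ on } C.$$

For an admissible trajectory and $\varphi\in\Phi$,

$$T+\ell(x(T))-\varphi(x_0)=\int_0^T\big(1+\langle\nabla\varphi(x),\dot x\rangle\big)\,dt+(\ell-\varphi)(x(T)),\tag{1}$$

so that $\varphi\le v$. Extending a finite horizon theorem of Vinter [19], Nour obtains under very weak hypotheses the smooth duality $v(x_0)=\sup_{\varphi\in\Phi}\varphi(x_0)$.

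This certifies optimality only in the limit, along a sequence in $\Phi$. The same is true of the polynomial versions used in computation [18]. The classical verification method asks for one function $\varphi\in\Phi$ with $\varphi(x_0)=v(x_0)$. Since $v$ is not smooth, the usual remedy is to admit nonsmooth functions. For instance, Clarke and Vinter [10] obtain Lipschitz verification functions under a calmness hypothesis.

We show that, for the standard class of smooth control systems, one smooth function can be exact for nearly all initial states at once. We also find the optimal power law relating its smoothness to the measure of the states it misses.

Our hypotheses, which are stronger than those of [17], are the following.

- **(H1)** $F(x)=f(x,U)$ is convex, where $U$ is a compact metric space. The maps $f$ and $D_xf$ are continuous, $D_xf(\cdot,u)$ is Lipschitz on bounded sets uniformly in $u$, and $\|f(x,u)\|/(1+\|x\|)$ is bounded.
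- **(H2)** $C$ is nonempty and compact, and is a union of closed balls of a fixed radius $2r>0$.
- **(H3)** $\ell:\mathbb R^n\to\mathbb R$ has a locally Lipschitz gradient, and $1+h(x,\nabla\ell(x))>0$ on $C$.

The compatibility condition (H3) holds for the minimal time problem, where $\ell=0$. We also refer to the condition

$$h(c,\nu)<0\quad\text{whenever } c\in\partial C,\ \|\nu\|=1,\ \text{and } \bar B(c-s\nu;s)\subset C\text{ for some } s>0.\tag{2}$$

For a target with smooth boundary this is Petrov's condition. We write $|S|$ for the Lebesgue measure of $S$, and $\Phi^{1,1}$ for the set of $\varphi\in\Phi$ whose gradient is Lipschitz on $\mathbb R^n$.

**Theorem 1.** *Assume (H1)–(H3) and $A=\mathbb R^n$, and let $M\in\mathbb R$. There is a constant $K$ such that, for every $\lambda\ge1$, some $\varphi\in\Phi$ has a $\lambda$-Lipschitz gradient and satisfies*

$$\big|\{x\notin C:\ v(x)\le M,\ \varphi(x)\ne v(x)\}\big|\le K\lambda^{-1/3}.$$

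*If (2) holds, the right side can be replaced by $K\lambda^{-1}$. Neither of the exponents $1/3$ and $1$ can be increased.*

In particular, the classical sufficient condition is also necessary for almost every initial state outside the target.

**Corollary 1.** *Assume (H1)–(H3) and $A=\mathbb R^n$. There is a sequence $(\varphi_j)$ in $\Phi^{1,1}$ such that, for almost every $x_0\notin C$ with $v(x_0)<+\infty$, we have $\varphi_j(x_0)=\min(P)$ for all large $j$. For such $x_0$ and $j$, an admissible $(T,x(\cdot))$ is a minimizer iff*

$$1+\langle\nabla\varphi_j(x(t)),\dot x(t)\rangle=0\ \text{ a.e. on }[0,T],\qquad \varphi_j(x(T))=\ell(x(T)).$$

The proof rests on an insertion theorem. Call a locally Lipschitz function $w$ a *subsolution* if $1+h(x,\nabla w(x))\ge0$ a.e. in $\mathbb R^n$. Call $w$ *$\lambda$-semiconvex* if $w+\lambda\|\cdot\|^2$ is convex, and *$\lambda$-semiconcave* if $-w$ is $\lambda$-semiconvex.

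**Theorem 2.** *Let $N,\lambda\ge1$. Assume (H1), with $f$, $D_xf$ and the Lipschitz constant of $D_xf(\cdot,u)$ globally bounded by $N$. Let $W\le V$ be subsolutions with values in $[-N,N]$, where $W$ is $\lambda$-semiconvex and $V$ is $\lambda$-semiconcave. Then there is a $C^1$ subsolution $\varphi$ such that $W\le\varphi\le V$ and $\nabla\varphi$ is $K\lambda$-Lipschitz, with $K=K(n,N)$.*

For $f=0$ this is Ilmanen's lemma [14], [5]. The closest results with a differential constraint belong to weak KAM theory. For Tonelli Hamiltonians, Fathi and Siconolfi [13] construct $C^1$ critical subsolutions, and Bernard [4] constructs $C^{1,1}$ ones. Zavidovique [20] treats discrete time by means of Ilmanen's lemma. From these works we take the plan of squeezing between two subsolutions and gaining strictness off their contact set. They deal with the critical level, which we do not. On the other hand, Bernard's argument uses the Hamiltonian flow, whereas our $h$ may be nonsmooth, noncoercive and piecewise linear in $p$. We replace that argument by a mollification whose scale depends on the gap $V-W$.

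Concerning $v$ itself, Cannarsa and Sinestrari [7] prove semiconcavity of the minimal time function under Petrov's condition and an inner ball condition. When Petrov's condition is weakened to continuity, the hypograph satisfies an exterior sphere condition, and twice differentiability a.e. follows [11], [16], [6]. Lemma 2(3) below is a statement of this kind. Lusin-type theorems are known for subdifferentiable functions [2] and, with preservation of convexity, for convex functions [3]. The smooth functions they provide need not be subsolutions, and so give no bound on $\min(P)$.

Section 2 derives the estimates of Theorem 1 from Theorem 2, which is proved in Section 3. Section 4 gives the consequences for duality, including state constraints which the minimizers do not touch. Section 5 proves that the exponents are optimal. It also shows that the conclusion can fail for $C^2$ subsolutions, for point targets, and for active state constraints.

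## 2 Proof of Theorem 1

In this section $K$ denotes positive constants depending only on the data and on $M$. We use Filippov's lemma and the compactness of trajectories [8]. By Gronwall's lemma, the flow $X$ of any measurable control is a diffeomorphism. Moreover $DX$, $(DX)^{-1}$ and their Lipschitz constants are bounded on bounded sets of times and states, uniformly in the control.

The epigraph of $v$ generally has an edge above $\partial C$. Our first task is to round it off by lowering $v$ inside $C$.

Every point of a closed ball of radius at least $2r$ lies on the boundary of a ball of radius $r$ contained in it. Hence every $c\in C$ occurs in the compact set

$$\Sigma:=\{(c,\nu):\ \|\nu\|=1,\ \bar B(c-r\nu;r)\subset C\}.$$

By (H3), $L(x,u):=1+\langle\nabla\ell(x),f(x,u)\rangle$ has a positive lower bound for $x$ near $C$. For $(c,\nu)\in\Sigma$ and $\kappa>0$ put

$$\mu:=\max\Big\{0,\ \max_{u\in U}\frac{-\langle\nu,f(c,u)\rangle}{L(c,u)}\Big\},$$

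$$Q^\kappa_{c,\nu}:=\{(a,y)\in\mathbb R\times\mathbb R^n:\ \langle\nu,y-c\rangle-\mu a+\kappa(a^2+\|y-c\|^2)\le0\}.$$

This is a ball of radius $\sqrt{1+\mu^2}/(2\kappa)$ containing $(0,c)$. The union $E_\kappa$ of these balls over $\Sigma$ is compact. We call a pair $(a,y)$ *safe* if

$$v(x(0))\le s+\ell(y)+a$$

for every trajectory on an interval $[0,s]$ with $x(0)\notin C$ and $x(s)=y$.

**Lemma 1.** *For all large $\kappa$, every point of $E_\kappa$ is safe. If (2) holds, then for all large $\kappa$ there are $K',\bar d>0$ such that $(a+K'd,y')$ is safe whenever $(a,y)\in E_\kappa$ and $\|y'-y\|\le d\le\bar d$.*

*Proof.* Let $(a,y)\in Q^\kappa_{c,\nu}$ and $\sigma:=\|(a,y-c)\|\le K/\kappa$. Put $g(x):=\langle\nu,x-c\rangle+\|x-c\|^2/(2r)$. Then $\{g\le0\}\subset C$, and

$$g(y)\le\mu a-\big(\kappa-\tfrac1{2r}\big)\sigma^2 .$$

Near $C$, parametrize trajectories by the clock $z=s+\ell(x(s))$, which runs at rate $L$. Within $|a|$ units of this clock from $y$, a trajectory stays within $K\sigma$ of $c$, and

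$$\Big|\frac{dg}{dz}-\frac{\langle\nu,f(c,u)\rangle}{L(c,u)}\Big|\le K\sigma .$$

Suppose $a\ge0$. If $\mu=0$, then $y\in C$. If $\mu>0$, follow from $y$, for $a$ units of the clock, a constant control realizing $\mu$. At the end $g\le g(y)-\mu a+K\sigma^2\le0$. In both cases $v(y)\le\ell(y)+a$, so $(a,y)$ is safe.

Suppose $a<0$, and let a trajectory start outside $C$ and reach $y$ at time $s$. During its last $|a|$ units of the clock, $g\le g(y)+\mu|a|+K\sigma^2\le0$. It therefore started earlier than that. So there is $s'\in[0,s]$ with $x(s')\in C$ and $s'+\ell(x(s'))=s+\ell(y)+a$. Again $(a,y)$ is safe.

Now assume (2). By compactness there is $\delta>0$ such that each $(c,\nu)\in\Sigma$ satisfies $\mu\ge\delta$ or $\bar B(c;\delta)\subset C$. Take $K':=2/\delta$.

If $\mu\ge\delta$, the function defining $Q^{\kappa/2}_{c,\nu}$ is at most $d-2d+\kappa(1+K'^2)d^2$ at $(a+K'd,y')$. This is nonpositive for small $d$, and the first assertion applies with $\kappa/2$.

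If $\bar B(c;\delta)\subset C$, all pairs $(a',y')$ within a fixed distance of $(0,c)$ are safe. Indeed $y'\in C$, and trajectories ending at $y'$ stay in $C$ during their last $|a'|$ units of the clock. It then suffices to take $\kappa$ large and $\bar d$ small. $\square$

Fix such a $\kappa$ and define

$$\tau(x):=\min\Big\{M,\ \inf\{s+\ell(x(s))+a\}\Big\},$$

where the infimum is over trajectories from $x$, times $s\ge0$, and numbers $a$ with $(a,x(s))\in E_\kappa$. Only bounded times matter. Hence $\tau$ is bounded and lower semicontinuous, the set $\{\tau<M\}$ is bounded, and the infimum is attained on that set.

**Lemma 2.** *The function $\tau$ has the following properties.*

1. *$\tau\le\ell$ on $C$, and $\tau=\min\{v,M\}$ outside $C$.*
2. *$\tau(x(0))\le s+\tau(x(s))$ for every trajectory and every $s\ge0$.*
3. *The epigraph of $\tau$ is a union of closed balls of a fixed radius $\rho>0$.*
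4. *Under (2), there is $\Lambda_0\ge1$ such that $\tau(x)\le\tau(y)+\Lambda_0\|x-y\|$ for all $x\notin C$ and $y\in\mathbb R^n$.*

*Proof.* Since $\{0\}\times C\subset E_\kappa$, we have $\tau\le\min\{v,M\}$. Lemma 1 gives equality outside $C$, and $v\le\ell$ on $C$. This is 1. Concatenation of trajectories gives 2.

For 3, let $t\ge\tau(x)$. The half-space $\{t\ge M\}$ lies in the epigraph, so assume $t<M$. Take $s$, $a$ and a control realizing $\tau(x)$, and let $X$ be the flow of this control over $[0,s]$. There is a ball $Q\subset E_\kappa$ of radius $1/(4\kappa)$ with $(a,X(x))$ on its boundary. The map

$$\Theta(t',x'):=\big(t'-t+\tau(x)-s-\ell(X(x')),\ X(x')\big)$$

sends $(t,x)$ to $(a,X(x))$. If $\Theta(t',x')\in Q$, then $\tau(x')\le t'-t+\tau(x)\le t'$.

Let $b$ be the center of $Q$, and put $G:=\|\Theta-b\|^2-(4\kappa)^{-2}$. Then $G(t,x)=0$, $\|\nabla G(t,x)\|\ge1/K$, and $\nabla G$ is $K$-Lipschitz on the unit ball about $(t,x)$. By Taylor's formula, $G\le0$ on a ball of uniform radius passing through $(t,x)$. That ball lies in the epigraph.

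For 4, since $\tau$ is bounded and at most $M$, we may assume that $\|x-y\|$ is small and $\tau(y)<M$. Take $s$, $a$ and a control realizing $\tau(y)$, and apply the same control from $x$. The endpoints differ by at most $d:=K\|x-y\|\le\bar d$. Lemma 1 gives

$$\tau(x)\le v(x)\le s+\ell(x(s))+a+K'd\le\tau(y)+K\|x-y\|.\qquad\square$$

Choose $N_0\ge1$ with $|\tau|\le N_0$, and an open ball $\Omega$ containing all points within distance $4N_0$ of $\{\tau<M\}$. For $\Lambda\ge1$ let

$$\tau_\Lambda(x):=\min_y\{\tau(y)+\Lambda\|x-y\|\}.$$

This is the largest $\Lambda$-Lipschitz minorant of $\tau$. It equals $M$ at distance at least $2N_0$ from $\{\tau<M\}$. The exponent $1/3$ comes from the next lemma.

**Lemma 3.** *We have $|\{\tau_\Lambda\ne\tau\}|\le K/\Lambda$. Moreover $\tau_\Lambda$ is $K\Lambda^3$-semiconcave, and the measure $\Delta\tau_\Lambda$ has total variation at most $K\Lambda^2$.*

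*Proof.* The epigraph of $\tau_\Lambda$ is a union of translates of that of $\tau$. It is therefore a union of balls of radius $\rho$.

A bounded union $S\subset\mathbb R^{n+1}$ of such balls has perimeter at most $(n+1)|S|/\rho$. Estimates of this type are known [1], and we recall the argument. For finitely many balls, the cones joining each center to the exposed part of its sphere lie in distinct Voronoi cells. Each cone has volume $\rho/(n+1)$ times the area of its base, which gives the bound. The general case follows by taking a countable dense set of centers and using lower semicontinuity of perimeter. The points omitted lie in a positive level set of a distance function, which is null.

Applying this to the balls which meet $[-N_0-1,N_0+1]\times\Omega$, we bound the area of the graph independently of $\Lambda$:

$$\int_\Omega\big(1+\|\nabla\tau_\Lambda\|^2\big)^{1/2}dx\le K.\tag{3}$$

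If $\tau_\Lambda(x)<\tau(x)$, then $x\in\Omega$ and the minimum defining $\tau_\Lambda(x)$ is attained at some $y\ne x$. The function $\tau_\Lambda$ decreases with slope $\Lambda$ from $x$ towards $y$. Thus $\|\nabla\tau_\Lambda\|=\Lambda$ a.e. on $\{\tau_\Lambda<\tau\}$, and (3) gives the first assertion.

For each $x$, the point $(\tau_\Lambda(x),x)$ lies on the lower hemisphere of a ball of radius $\rho$ contained in the epigraph. Since $\tau_\Lambda$ is $\Lambda$-Lipschitz, this point is not on the equator, and the slope $p$ of the hemisphere there satisfies $\|p\|\le\Lambda$. So $\tau_\Lambda$ is touched from above at $x$ by a smooth function whose Hessian at $x$ is at most

$$\rho^{-1}(1+\|p\|^2)^{3/2}I.\tag{4}$$

For $K$ large, $\tau_\Lambda-K\Lambda^3\|\cdot\|^2$ is thus touched from above at every point by a function with negative definite Hessian. On a segment, its difference with an affine function cannot have an interior minimum. It is therefore concave.

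It follows that the singular part of $\Delta\tau_\Lambda$ is nonpositive. By Alexandrov's theorem [12] and (4), the absolutely continuous part has density at most $n\rho^{-1}(1+\|\nabla\tau_\Lambda\|^2)^{3/2}$. By (3), the positive part of $\Delta\tau_\Lambda$ has mass at most $K\Lambda^2$. The negative part has the same mass, because $\tau_\Lambda-M$ has compact support. $\square$

We next use the envelope of paraboloids familiar from Lasry-Lions regularization [15].

**Lemma 4.** *Let $\lambda\ge\Lambda^3$. There is a $\Lambda$-Lipschitz, $K\lambda$-semiconvex function $\alpha$, equal to $M$ outside $\Omega$, such that*

$$-N_0\le\alpha\le\tau_\Lambda,\qquad|\{\alpha\ne\tau_\Lambda\}|\le K\Lambda^2/\lambda.$$

*Proof.* Apply the weak type inequality for the maximal function of a measure. By Lemma 3, for all $x$ outside a set of measure $K\Lambda^2/\lambda$, the function $\tau_\Lambda$ is differentiable at $x$ and

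$$|\Delta\tau_\Lambda|(B(x;s))\le\lambda s^n\quad\forall s>0.$$

For such $x$, the function

$$w(y):=\tau_\Lambda(x)+\langle\nabla\tau_\Lambda(x),y-x\rangle+K\lambda\|y-x\|^2-\tau_\Lambda(y)$$

is convex and nonnegative, with $w(x)=0$ and $\Delta w(B(x;s))\le K\lambda s^n$. Its mean over $\partial B(x;R)$ is

$$\int_0^R\frac{\Delta w(B(x;s))}{\mathcal H^{n-1}(\partial B(x;s))}\,ds\le K\lambda R^2 .$$

For $R=\|y-x\|$, the value $w(y)$ is at most the mean of $w$ on $B(y;R)$, hence at most $2^n$ times its mean on $B(x;2R)$. So $w(y)\le K\lambda\|y-x\|^2$, and for some constant $K_0\ge1$,

$$\tau_\Lambda(y)\ge\tau_\Lambda(x)+\langle\nabla\tau_\Lambda(x),y-x\rangle-K_0\lambda\|y-x\|^2\quad\forall y.\tag{5}$$

Let $\alpha$ be the supremum of all paraboloids $y\mapsto b-K_0\lambda\|y-z\|^2$ lying below $\tau_\Lambda$. It is $K_0\lambda$-semiconvex, and $\alpha(x)=\tau_\Lambda(x)$ whenever (5) holds. It is $\Lambda$-Lipschitz, since such a paraboloid stays below $\tau_\Lambda$ when translated by a vector $e$ and lowered by $\Lambda\|e\|$. Finally, $b=-N_0$ is allowed for every $z$, and $b=M$ is allowed for $z\notin\Omega$. $\square$

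The last lemma raises $\alpha$ to an element of $\Phi$.

**Lemma 5.** *Let $\lambda\ge\Lambda^3$. Let $\alpha$ be $\Lambda$-Lipschitz, $\lambda$-semiconvex and equal to $M$ outside $\Omega$, with $-N_0\le\alpha\le\tau$. Then there is $\varphi\in\Phi$ with $\alpha\le\varphi\le\tau$ whose gradient is $K\lambda$-Lipschitz.*

*Proof.* Let $\tilde f:=\theta f$, where $\theta:\mathbb R^n\to[0,1]$ is a fixed smooth function with compact support, equal to $1$ on $\Omega$. Trajectories of $\tilde f$ are slowed trajectories of $f$, so Lemma 2(2) holds for them. In this proof trajectories and subsolutions refer to $\tilde f$. Put

$$W(y):=\sup\{\alpha(x(0))-s:\ s\ge0,\ x(s)=y\}.$$

Then $\alpha\le W\le\tau$ by Lemma 2(2). Only times $s\le2N_0$ matter. So $W$ is a supremum of functions $\alpha\circ Y-s$, where the backward flows $Y$ have uniformly bounded and uniformly Lipschitz derivatives. Each of these functions is $K_1\Lambda$-Lipschitz, with $K_1\ge1$, and $K(\lambda+\Lambda)$-semiconvex. The same is therefore true of $W$.

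Since $W$ is a $K_1\Lambda$-Lipschitz minorant of $\tau$, we have $W\le\beta:=\tau_{K_1\Lambda}$. Put

$$V(y):=\inf\{s+\beta(x(s)):\ s\ge0,\ x(0)=y\}.$$

By Lemma 3 and the argument just given, $V$ is $K\lambda$-semiconcave.

By concatenation, both $w=W$ and $w=V$ satisfy $w(x(0))\le s+w(x(s))$ along all trajectories. Differentiating along constant controls shows that they are subsolutions. The inequality for $W$, together with $W\le\beta$, also gives $W\le V$. Thus

$$\alpha\le W\le V\le\beta\le\tau.$$

Theorem 2 provides a subsolution $\varphi$ between $W$ and $V$ with $K\lambda$-Lipschitz gradient. It equals $M$ outside $\Omega$, so it is also a subsolution for $f$. On $C$ we have $\varphi\le\tau\le\ell$. $\square$

Combining Lemmas 4 and 5, for $\lambda\ge\Lambda^3$ we obtain $\varphi\in\Phi$ with $K\lambda$-Lipschitz gradient and

$$|\{x\notin C:\varphi(x)\ne\tau(x)\}|\le|\{x\notin C:\tau_\Lambda(x)\ne\tau(x)\}|+K\Lambda^2/\lambda .$$

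Recall that $\tau=\min\{v,M\}$ outside $C$. With $\Lambda=\lambda^{1/3}$, Lemma 3 bounds the right side by $K\lambda^{-1/3}$. Under (2) take $\Lambda=\Lambda_0$. The first term then vanishes by Lemma 2(4), and the bound is $K/\lambda$.

Replacing $\lambda$ by $\lambda/K$ gives both estimates for large $\lambda$. For the remaining $\lambda$, take the constant $\varphi=\min_C\ell$ and note that $\{v\le M\}$ is bounded. The optimality of the exponents is proved in Examples 1 and 2. $\square$

## 3 Proof of Theorem 2

Here $K$ denotes constants depending only on $n$ and $N$. Write $f_u:=f(\cdot,u)$,

$$D:=V-W,\qquad S_uw:=1+\langle\nabla w,f_u\rangle .$$

For each $x$ choose $p_x$ and $q_x$ such that, for all $y$,

$$V(y)\le V(x)+\langle p_x,y-x\rangle+\lambda\|y-x\|^2,\qquad W(y)\ge W(x)+\langle q_x,y-x\rangle-\lambda\|y-x\|^2.\tag{6}$$

These vectors equal $\nabla V(x)$ and $\nabla W(x)$ wherever the gradients exist. Taking $\|y-x\|=\lambda^{-1/2}$ shows that $\|p_x\|,\|q_x\|\le K\sqrt\lambda$.

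**Lemma 6.** *If $s>0$ and $\|y-x\|\le s$, then*

$$\|p_y-p_x\|+\|q_y-p_x\|+D(y)/s\le K\big(D(x)/s+\lambda s\big).$$

*Proof.* Put $e:=D(x)+\lambda s^2$. Using (6) and $W\le V$ on $\partial B(x;s)$, we get $\|p_x-q_x\|\le2e/s$. Hence on $\bar B(x;2s)$ both $V$ and $W$ are within $8e$ of the affine function $V(x)+\langle p_x,\cdot-x\rangle$. In particular $D(y)\le16e$. Now write (6) at the base point $y$ and evaluate it on $\partial B(y;s)$. This gives $\|p_y-p_x\|\le17e/s$ and $\|q_y-p_x\|\le17e/s$. $\square$

We first construct an intermediate subsolution with enough slack to absorb the errors of smoothing. Put

$$\psi:=W+mD,\qquad m:=\frac14-\frac W{8N}\in\Big[\frac18,\frac38\Big].$$

Almost everywhere, $\nabla\psi=\big(1-m-\frac D{8N}\big)\nabla W+m\nabla V$. Therefore

$$S_u\psi=\Big(1-m-\frac D{8N}\Big)S_uW+m\,S_uV+\frac D{8N}.$$

Since $D\le2N$, the coefficients of $S_uW$ and $S_uV$ are at least $1/8$. Also $|\langle\nabla D,f_u\rangle|=|S_uV-S_uW|\le S_uV+S_uW$. It follows that

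$$S_u\psi\ge\frac{J_u}{8N}\ \text{ a.e.},\qquad\text{where } J_u:=D+|\langle\nabla D,f_u\rangle|.\tag{7}$$

The first term of $J_u$ will absorb the error of mollifying, and the second the error of varying the scale. We also have

$$\|\nabla\psi-\nabla W\|\le\|\nabla D\|+KD\sqrt\lambda\le\|\nabla D\|+K\sqrt{\lambda D}\quad\text{a.e.}\tag{8}$$

For $k\ge0$ let $d_k:=3N2^{-k}$ and $r_k:=\sqrt{d_k/\lambda}$. Let $\eta$ be a smooth, radial, radially nonincreasing probability density supported in the unit ball. For $0<\varepsilon<1$, to be chosen below, put

$$\eta_k(y):=(\varepsilon r_k)^{-n}\eta\big(y/(\varepsilon r_k)\big),\qquad\psi_k:=\eta_k*\psi,\qquad D_k:=\eta_k*D.$$

The monotonicity of $\eta$ gives

$$\eta_{k+1}\le2^n\eta_k.\tag{9}$$

Until $\varepsilon$ is fixed, the constants $K$ do not depend on it.

**Lemma 7.** *Suppose $D(x)\le2d_k$. Let $(g,p)$ be $(\psi,p_x)$ or $(D,0)$, and let $g_k:=\eta_k*g$. Then at $x$,*

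$$|g_k-g|\le K\varepsilon d_k,\qquad\|\nabla g_k-p\|\le K\lambda r_k,\qquad\|\nabla^2g_k\|\le K\lambda/\varepsilon,$$

$$\big|\langle\nabla g_k,f_u\rangle-\eta_k*\langle\nabla g,f_u\rangle\big|\le K\varepsilon d_k\quad\forall u\in U.$$

*Proof.* By Lemma 6 and (8), $\|\nabla g-p\|\le K\lambda r_k$ a.e. on $B(x;r_k)$. Convolution with $\eta_k$ preserves affine functions, so the first three estimates follow by applying it to $g-\langle p,\cdot\rangle$. The difference in the last estimate equals

$$\int\eta_k(x-y)\langle\nabla g(y)-p,\,f_u(x)-f_u(y)\rangle\,dy+\langle p,\,f_u(x)-(\eta_k*f_u)(x)\rangle.$$

The integral is bounded by $K\lambda r_k\cdot\varepsilon r_k=K\varepsilon d_k$. Since $Df_u$ is Lipschitz and $\eta_k$ is even, the other term is bounded by $K\sqrt\lambda\,(\varepsilon r_k)^2\le K\varepsilon d_k$. $\square$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,4/3]$ and to $0$ on $[5/3,+\infty[$. Put $\chi_k:=\chi(D_{k+1}/d_{k+1})$, and define

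$$\varphi:=\begin{cases}(1-\chi_k)\psi_k+\chi_k\psi_{k+1}&\text{on } Z_k:=\{d_{k+1}\le D\le d_k\},\\ V&\text{on }\{D=0\}.\end{cases}$$

The sets $Z_k$ cover $\{D>0\}$, and on $Z_k$ Lemma 7 applies with both indices $k$ and $k+1$.

If $D(x)=d_{k+1}$ and $\varepsilon$ is small, Lemma 7 gives $\chi_k=1$ and $\chi_{k+1}=0$ near $x$. The formulas on $Z_k$ and $Z_{k+1}$ then both reduce to $\psi_{k+1}$ near $x$. So $\varphi$ is well defined, and is smooth on $\{D>0\}$. Also $|\varphi-\psi|\le K\varepsilon D$, whence $W\le\varphi\le V$ for small $\varepsilon$.

We now check the Hamilton-Jacobi inequality at $x\in Z_k$. Fix $u$, and put $j:=(\eta_{k+1}*J_u)(x)$. For small $\varepsilon$ we have $j\ge D_{k+1}(x)\ge d_k/3$. By (7), (9) and Lemma 7,

$$S_u\psi_i(x)\ge\frac{j}{2^{n+3}N}-K\varepsilon d_k\qquad(i=k,\,k+1).$$

Lemma 7 also gives, at $x$,

$$|\psi_{k+1}-\psi_k|\le K\varepsilon d_k,\qquad|\langle\nabla\chi_k,f_u\rangle|\le\frac K{d_k}|\langle\nabla D_{k+1},f_u\rangle|\le\frac K{d_k}(j+\varepsilon d_k).$$

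Consequently

$$S_u\varphi=(1-\chi_k)S_u\psi_k+\chi_kS_u\psi_{k+1}+(\psi_{k+1}-\psi_k)\langle\nabla\chi_k,f_u\rangle\ge\Big(\frac1{2^{n+3}N}-K\varepsilon\Big)j .$$

Fix $\varepsilon=\varepsilon(n,N)$ so small that this is positive and the previous requirements hold.

It remains to estimate the gradient. On $Z_k$, Lemma 7 gives $\|\nabla\chi_k\|\le K/r_k$ and $\|\nabla^2\chi_k\|\le K/r_k^2$. By the product rule,

$$\|\nabla\varphi(x)-p_x\|\le K\sqrt{\lambda D(x)},\qquad\|\nabla^2\varphi(x)\|\le K\lambda\qquad\text{if } D(x)>0.\tag{10}$$

If $D(x)=0$, then $p_x=q_x$ by Lemma 6. By (6), the functions $W$, $\varphi$ and $V$ are then differentiable at $x$ with gradient $p_x$. So the first estimate in (10) holds everywhere.

Let $x\ne y$ and $s:=\|x-y\|$. If $D>0$ on the segment $[x,y]$, the Hessian bound gives $\|\nabla\varphi(x)-\nabla\varphi(y)\|\le K\lambda s$. Otherwise $D(z)=0$ for some $z\in[x,y]$. Lemma 6 at $z$ gives $\|p_x-p_y\|\le K\lambda s$ and $D(x),D(y)\le K\lambda s^2$, and the same bound follows from (10). Thus $\nabla\varphi$ is $K\lambda$-Lipschitz.

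Finally, $S_u\varphi=S_uW\ge0$ a.e. on $\{D=0\}$. So $S_u\varphi\ge0$ a.e. in $\mathbb R^n$, and everywhere by continuity. $\square$

## 4 Exact smooth duality

*Proof of Corollary 1.* By Theorem 1 with $M=j$, choose $\varphi_j\in\Phi^{1,1}$ whose exceptional set has measure at most $2^{-j}$. The Borel-Cantelli lemma gives the first assertion. The second follows from (1), in which the integrand and the last term are nonnegative. $\square$

We can also identify the initial states at which the supremum is attained in $\Phi^{1,1}$. Recall that $\xi$ belongs to the proximal subdifferential $\partial_Pv(x_0)$ if, for some $\sigma\ge0$,

$$v(y)\ge v(x_0)+\langle\xi,y-x_0\rangle-\sigma\|y-x_0\|^2\quad\text{for all } y \text{ near } x_0.$$

**Corollary 2.** *Assume (H1)–(H3) and $A=\mathbb R^n$. If $x_0\notin C$ and $v(x_0)<+\infty$, then*

$$\partial_Pv(x_0)=\{\nabla\varphi(x_0):\ \varphi\in\Phi^{1,1},\ \varphi(x_0)=v(x_0)\}.$$

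*Proof.* The inclusion $\supset$ holds because $\varphi\le v$. Conversely, let $\xi\in\partial_Pv(x_0)$ and take $M>v(x_0)$. The function $\tau$ is bounded and equals $\min\{v,M\}$ near $x_0$. So for large $\sigma$ the paraboloid $\pi(y):=v(x_0)+\langle\xi,y-x_0\rangle-\sigma\|y-x_0\|^2$ lies below $\tau$ everywhere.

Take any $\alpha$ given by Lemma 4. Then $\max\{\alpha,\pi\}$ satisfies the hypotheses of Lemma 5 for some $\Lambda$ and $\lambda$. The resulting $\varphi$ satisfies $\pi\le\varphi\le\tau$, with equality at $x_0$. Hence $\nabla\varphi(x_0)=\xi$. $\square$

The penalization used in [17] lets us admit a state constraint, as long as the minimizers do not touch its boundary.

**Corollary 3.** *Assume (H1)–(H3), let $A$ be closed, and let $M\in\mathbb R$. Let $\mathcal R$ be the set of $x_0\notin C$ such that $v(x_0)\le M$ and every minimizer of $(P)$ stays in the interior of $A$. For every $\varepsilon>0$ there is $\varphi\in\Phi^{1,1}$ which equals $v$ on $\mathcal R$ outside a set of measure less than $\varepsilon$.*

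*Proof.* Choose a smooth $\zeta\ge0$ with zero set $A$. The dynamics $f_k:=f/(1+k\zeta)$ satisfy (H1) and (H3). Let $v_k$ be the corresponding value without state constraint. By a change of time, $v_k(x_0)$ is the minimum of

$$\int_0^T\big(1+k\zeta(x(t))\big)\,dt+\ell(x(T))$$

over trajectories of $F$ from $x_0$ to $C$. So $v_k\le v_{k+1}\le v$.

Let $x_0\in\mathcal R$. Minimizers of these penalized problems have bounded durations and satisfy $\int\zeta(x(t))\,dt=O(1/k)$. A subsequence therefore converges uniformly to a minimizer of $(P)$, which lies in the interior of $A$. Hence one of them stays in $A$, and $v_k(x_0)=v(x_0)$ for that $k$.

The Borel sets $B_k:=\{x\notin C:v_k(x)=v(x)\le M\}$ thus increase to a bounded set containing $\mathcal R$. Choose $k$ with $|\bigcup_iB_i\setminus B_k|<\varepsilon/2$, and apply Theorem 1 to $f_k$ with $\lambda$ large. The resulting function belongs to $\Phi^{1,1}$ because $f_k=f$ on $A$. $\square$

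## 5 Sharpness

In all the examples $\ell=0$, so that $v$ is the minimal time function. Except in Example 5, $A=\mathbb R^n$.

**Example 1 (the exponent $1/3$).** Let $n=2$ and $F\equiv\{(1,0)\}$. Fix an integer $m\ge2$, and define $\gamma$ by

$$\gamma(0)=0,\qquad\gamma'(s)=s^m\big(2+\sin(s^{1-m})\big)\quad(0<s\le1).$$

Extend $\gamma$ affinely on both sides to a $C^1$ function on $\mathbb R$. On $]0,1[$,

$$\gamma''(s)=ms^{m-1}\big(2+\sin(s^{1-m})\big)-(m-1)\cos(s^{1-m}),$$

so $|\gamma''|\le4m$. Let $C$ be the union of the closed discs of radius $1/(4m)$ tangent from below to the graph of $\gamma$ at the points with $0\le s\le1$. These discs lie below the graph, and (H1)–(H3) hold. For $-1<x_1<0$ and $0<s<1$,

$$v(x_1,\gamma(s))=s-x_1\le2,\qquad|\partial_2^2v(x_1,\gamma(s))|=|\gamma''(s)|/\gamma'(s)^3.$$

Let $\varphi$ be any function with $\lambda$-Lipschitz gradient. In this region, $\nabla^2\varphi=\nabla^2v$ a.e. on $\{\varphi=v\}$. So $\varphi\ne v$ at almost every point where $|\partial_2^2v|>\lambda$.

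If $s$ is small and $|\cos(s^{1-m})|\ge1/2$, then $|\gamma''(s)|\ge1/4$, and so $|\partial_2^2v|\ge s^{-3m}/108$. Put $s_\lambda:=(108\lambda)^{-1/(3m)}$. For large $\lambda$, the condition on the cosine holds on at least half of $]s_\lambda/2,s_\lambda[$. Since $\gamma'(s)\ge s^m$, the exceptional set for $M=2$ has measure at least

$$\frac{s_\lambda}4\Big(\frac{s_\lambda}2\Big)^m=c_m\,\lambda^{-\frac13-\frac1{3m}},\qquad c_m>0.$$

As $m$ is arbitrary, no exponent larger than $1/3$ is valid under (H1)–(H3). This remains so even if $\varphi$ is not required to be a subsolution.

**Example 2 (the exponent $1$).** Let $n=1$, $F\equiv[-1,1]$ and $C=[-2,-1]\cup[1,2]$. Then (2) holds, and $v(x)=1-|x|$ on $]-1,1[$. Suppose that $\varphi\in\Phi$ equals $v$ at points $-1<x<0<y<1$. Since $\varphi\le v$, we have $\varphi'(x)=1$ and $\varphi'(y)=-1$. If $\varphi'$ is $\lambda$-Lipschitz, this forces $y-x\ge2/\lambda$. The exceptional set for $M=1$ therefore has measure at least $1/\lambda$.

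**Example 3 (no $C^2$ verification function).** Consider $\dot x_1=x_2$, $\dot x_2=u\in[-1,1]$, with $C$ the closed unit disc. Then (H1)–(H3) hold and $v$ is finite everywhere. Let $\varphi\in\Phi$ be of class $C^2$, and put

$$s_\pm:=1+x_2\partial_1\varphi\pm\partial_2\varphi\ge0.$$

These two functions have no common zero. At such a point both gradients would vanish. Their difference would give $\nabla\partial_2\varphi=0$, and the $x_2$-derivative of their sum would then give $\partial_1\varphi=0$. But this implies $s_++s_-=2$.

Suppose $\varphi(x_0)=v(x_0)$. By (1), $(1+u)s_++(1-u)s_-=0$ a.e. along a minimizer. By connectedness, one of $s_\pm$ vanishes along the whole minimizer and the other nowhere on it. So $u\equiv1$ or $u\equiv-1$, and one of the quantities $x_1\mp x_2^2/2$ is conserved. Both have modulus at most $1$ on $C$. Hence the supremum is not attained by a $C^2$ function at any point of the nonempty open set where both have modulus greater than $1$.

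**Example 4 (a point target).** Let $n\ge2$, $F\equiv\bar B(0;1)$ and $C=\{0\}$, so that $v(x)=\|x\|$. If $\varphi\in\Phi$ equals $v$ at some $x\ne0$, then (1) forces $\nabla\varphi=x/\|x\|$ on the segment $[0,x]$, and in particular at $0$. So $\{\varphi=v\}$ lies in a single ray, and (H2) cannot be dropped from Theorem 1.

**Example 5 (an active constraint).** Let $n=2$, $F\equiv\{w:|w_1|+|w_2|\le1\}$, $A=\{x:\|x\|\ge1\}$ and $C=\bar B((3,0);1/2)$. Let $x_0=(a,b)$ with $a<-1$ and $0<b<1$.

Every admissible trajectory passes through a point $(0,z)$ with $|z|\ge1$. Its duration is therefore at least

$$|a|+|z-b|+3+|z|-\sqrt2/2,$$

which is smallest for $z=1$. This bound is attained by the path that moves horizontally to the unit circle, follows the circle over the top down to height $\sqrt2/4$, and then moves horizontally to $C$.

Any $\varphi\in\Phi$ satisfies $|\partial_1\varphi|,|\partial_2\varphi|\le1$ on $A$. If $\varphi(x_0)=v(x_0)$, then (1) forces $\nabla\varphi=(-1,-1)$ on the ascending arc and $\nabla\varphi=(-1,1)$ on the descending arc. This contradicts the continuity of $\nabla\varphi$ at $(0,1)$. Thus, with an active constraint, the supremum in smooth duality can fail to be attained on an open set of initial states, even for constant dynamics and a smooth obstacle.
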